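# A short convergence proof for a subgradient extragradient rule with inertial correction for bilevel pseudomonotone VIP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Adamu, Shehu and Zhao studied an inertial subgradient extragradient rule for a bilevel pseudomonotone variational inequality problem (BPVIP) in real Hilbert spaces. The problem is constrained by a generalized equilibrium problems system (GEPS) and a split common fixed point problem (SCFPP) for demimetric mappings. We give a short proof of their strong convergence theorem under their hypotheses, two of which turn out to be unnecessary. One misprinted index in their stepsize rule has to be corrected, as an example shows. The proof subtracts from the squared error half of the decrease that the coming iteration produces. The resulting quantity obeys a linear recursion, so neither a case analysis of the error sequence nor asymptotic regularity is needed.

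*2020 Mathematics Subject Classification.* 47H05; 47H10; 65K15.

*Keywords.* Subgradient extragradient rule; Inertial correction; Pseudomonotonicity; Demimetric mapping; Strong convergence.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is nonempty, closed and convex, and $P_C$ is the nearest-point map onto $C$. Weak and strong convergence are written $\rightharpoonup$ and $\to$, and $\mathrm{Fix}(S)$ is the set of fixed points of $S$. The variational inequality problem (VIP) for $A:\mathcal H\to\mathcal H$ asks for a point of
$$\mathrm{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$
Two standard methods for it are the extragradient method of Korpelevich [12] and the subgradient extragradient method of Censor, Gibali and Reich [8], whose second projection is onto a half-space.

Given real Hilbert spaces $\mathcal H_i$, bounded linear operators $\mathcal T_i:\mathcal H\to\mathcal H_i$ and mappings $S_i:\mathcal H_i\to\mathcal H_i$, the SCFPP considered here is:
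$$\text{Find } x\in\mathcal H\text{ with }\mathcal T_ix\in\mathrm{Fix}(S_i),\quad i=1,\dots,N.\tag{1.1}$$
Eslamian and Kamandi [11] solved a strongly monotone VIP over the solutions of (1.1) by an inertial method with a correction term. Each of their iterations uses the constraints with the largest and the smallest residual.

Given bifunctions $\Theta_1,\Theta_2$ on $C\times C$, mappings $B_1,B_2$ on $\mathcal H$ and $\eta_1,\eta_2>0$, the GEPS asks for $(u,v)\in C\times C$ with
$$\begin{cases}\Theta_1(u,y)+\langle B_1v,y-u\rangle+\frac1{\eta_1}\langle u-v,y-u\rangle\ge0,\\ \Theta_2(v,y)+\langle B_2u,y-v\rangle+\frac1{\eta_2}\langle v-u,y-v\rangle\ge0,\end{cases}\qquad\forall y\in C.\tag{1.2}$$
An inertial subgradient extragradient method for it appears in [7].

Ceng, Adamu, Shehu and Zhao [6] combined the methods of [7, 11] to solve a strongly monotone VIP over the common solutions of these three problems. Their proof of strong convergence [6, Theorem 3.1] follows Maingé [13]. It distinguishes whether or not the error is eventually monotone, and in each case shows that $x_{n+1}-x_n\to0$ along suitable indices.

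Shorter routes to theorems of this type are known. The lemma of Saejung and Yotkaew [14] packages the two cases. The theorems of Aoyama, Kimura and Kohsaka [2] and of Aoyama and Kohsaka [3] package the whole limiting argument for strongly quasinonexpansive sequences; see [1] for an application to largest-residual rules. One can also avoid the cases by dividing the decrease of the squared error by the regularization parameter, a device from the literature on split problems (see, e.g., [16, 19]). These routes still pass from a small decrease to a small displacement. Hypotheses that relate the decrease only to the infeasibility of the input point occur in the quasi-shrinking theory of Yamada and Ogura [18] and, in finite dimensions, in Barros et al. [4]. There a small decrease forces closeness to the solution set in norm, whereas here we have information only about weak limits.

Our proof omits the passage to a small displacement. The usual error estimate contains a linear term in $x_{n+1}$. We compare this term with the decrease $D_{n+1}$ of the *next* iteration, which tests the feasibility of $x_{n+1}$ itself. This amounts to estimating
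$$E_n=\|x_n-x^*\|^2-\tfrac12D_n$$
in place of $\|x_n-x^*\|^2$. This shift of index is our main contribution, and we are not aware of an earlier use of it. The one-step estimates are condensed forms of standard ones [6, 8, 11], and the treatment of pseudomonotonicity shortens a perturbation argument of Vuong [15].

Sect. 2 collects classical facts. Sect. 3 states and proves the theorem. Sect. 4 contains two examples on the stepsize rule, and Sect. 5 concludes.

## 2. Preliminaries

We use the characterization
$$z=P_Cx\iff z\in C\ \text{ and }\ \langle x-z,y-z\rangle\le0\quad\forall y\in C.\tag{2.1}$$
A mapping $S:\mathcal H\to\mathcal H$ is called

(i) $\eta$-strongly monotone ($\eta>0$) if $\langle Sx-Sy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$;

(ii) $\beta$-inverse-strongly monotone ($\beta$-ism, $\beta>0$) if $\langle Sx-Sy,x-y\rangle\ge\beta\|Sx-Sy\|^2$ for all $x,y$;

(iii) pseudomonotone if $\langle Sx,y-x\rangle\ge0$ implies $\langle Sy,y-x\rangle\ge0$ for all $x,y$;

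(iv) $\xi$-demimetric ($\xi<1$) if $\mathrm{Fix}(S)\neq\emptyset$ and every $p\in\mathrm{Fix}(S)$ satisfies
$$\langle x-Sx,x-p\rangle\ge\tfrac{1-\xi}2\|x-Sx\|^2\quad\forall x\in\mathcal H.\tag{2.2}$$

Conversely, a point $p$ satisfying (2.2) is fixed (take $x=p$). The fixed point set of a demimetric mapping is therefore described by continuous affine inequalities, so it is closed and convex. We call $I-S$ demiclosed at zero if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

The next two lemmas are classical. They contain Browder's demiclosedness principle and the pseudomonotone form of Minty's lemma (see [10]).

**Lemma 2.1.** If $G:\mathcal H\to\mathcal H$ is nonexpansive and has a fixed point, then $G$ is $0$-demimetric and $I-G$ is demiclosed at zero.

*Proof.* For $p\in\mathrm{Fix}(G)$, expanding $\|(x-p)-(x-Gx)\|^2\le\|x-p\|^2$ gives (2.2) with $\xi=0$. Let $x_n\rightharpoonup x$ and $x_n-Gx_n\to0$. Squaring $\|x_n-Gx\|\le\|x_n-x\|+o(1)$ gives $\|x-Gx\|^2+2\langle x_n-x,x-Gx\rangle\le o(1)$, so $Gx=x$. ∎

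**Lemma 2.2.** If $A$ is continuous and pseudomonotone, then
$$\mathrm{VI}(C,A)=\{x\in C:\langle Ay,y-x\rangle\ge0\ \ \forall y\in C\}.$$
In particular, this set is closed and convex.

*Proof.* Pseudomonotonicity gives "$\subset$". For "$\supset$", replace $y$ by $x+t(y-x)$, divide by $t$, and let $t\downarrow0$. ∎

The hypotheses on a bifunction $\Theta:C\times C\to\mathbf R$ are that, for all $x,y,z\in C$:

(H1) $\Theta(x,x)=0$;

(H2) $\Theta(x,y)+\Theta(y,x)\le0$;

(H3) $\limsup_{t\downarrow0}\Theta((1-t)x+tz,y)\le\Theta(x,y)$;

(H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

**Proposition 2.1** [5, 9]. Assume (H1)–(H4) and let $s>0$. For each $x\in\mathcal H$ there is exactly one $u=:T_s^\Theta x\in C$ with $\Theta(u,y)+\frac1s\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $T_s^\Theta$ is nonexpansive.

Let $\Theta_1,\Theta_2$ satisfy (H1)–(H4), and put
$$G=T_{\eta_1}^{\Theta_1}(I-\eta_1B_1)T_{\eta_2}^{\Theta_2}(I-\eta_2B_2).\tag{2.3}$$
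Then (1.2) says exactly that $u=Gu$ and $v=T_{\eta_2}^{\Theta_2}(I-\eta_2B_2)u$. If $B$ is $\beta$-ism, expansion gives
$$\|(I-sB)x-(I-sB)y\|^2\le\|x-y\|^2-s(2\beta-s)\|Bx-By\|^2.$$
Hence $G$ is nonexpansive under (C2) and (C6) below. We use Proposition 2.1 only to define $G$ and obtain this property.

## 3. Main Results

We assume the following conditions.

**(C1)** $f:\mathcal H\to\mathcal H$ is a $\delta$-contraction, $F:\mathcal H\to\mathcal H$ is $\eta$-strongly monotone and $\kappa$-Lipschitzian, $0<\alpha<2\eta/\kappa^2$, and $\delta<\zeta:=1-\sqrt{1-\alpha(2\eta-\alpha\kappa^2)}$.

**(C2)** $\Theta_1,\Theta_2$ satisfy (H1)–(H4), $B_1:\mathcal H\to\mathcal H$ is $\rho$-ism, and $B_2:\mathcal H\to\mathcal H$ is $\sigma$-ism.

**(C3)** $A$ is pseudomonotone and $L$-Lipschitzian on $\mathcal H$, and $\|Au\|\le\liminf_n\|Au_n\|$ whenever $u_n\in C$ and $u_n\rightharpoonup u$.

**(C4)** Each $S_i$ is $\xi_i$-demimetric on $\mathcal H_i$, with $I-S_i$ demiclosed at zero.

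**(C5)** Each $\mathcal T_i:\mathcal H\to\mathcal H_i$ is linear, bounded and nonzero.

**(C6)** $0<\eta_1<2\rho$, $0<\eta_2<2\sigma$, and, with $G$ as in (2.3),
$$\Omega:=\mathrm{VI}(C,A)\cap\mathrm{Fix}(G)\cap\bigcap_{i=1}^N\mathcal T_i^{-1}\mathrm{Fix}(S_i)\ne\emptyset.$$

**(C7)** $\lambda_n\in(0,1]$, $\gamma_n\in[0,1)$, $\sigma_n\in(0,1)$ and $\varepsilon_n>0$ satisfy
$$\limsup_n\lambda_n<1,\quad\limsup_n\gamma_n<1,\quad\sigma_n\to0,\quad\sum_n\sigma_n=\infty,\quad\varepsilon_n/\sigma_n\to0.$$

These are the conditions of [6] without the requirement $\liminf_n\gamma_n>0$. The BPVIP is:
$$\text{Find }x^*\in\Omega\text{ with }\langle(\alpha F-f)x^*,y-x^*\rangle\ge0\quad\forall y\in\Omega.\tag{3.1}$$

**Algorithm 3.1** (see [6, Algorithm 3.1]).

**Initialization:** Fix $\gamma,\epsilon>0$, $\nu,\ell\in(0,1)$, $\bar\alpha,\bar\beta\in[0,1]$ and $x_0,x_1,w_0\in\mathcal H$. For $n\ge1$ perform the following steps.

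**Step 1.** Pick $\alpha_n\in[0,\bar\alpha]$ and $\beta_n\in[0,\bar\beta]$ with $\alpha_n\|x_n-x_{n-1}\|\le\varepsilon_n$ and $\beta_n\|w_{n-1}-x_{n-1}\|\le\varepsilon_n$. Define $w_n$ and $p_n$ by
$$w_n=x_n+\alpha_n(x_n-x_{n-1})+\beta_n(w_{n-1}-x_{n-1}),\qquad p_n=\lambda_nw_n+(1-\lambda_n)Gp_n.$$

**Step 2.** Take the largest $\zeta_n\in\{\gamma,\gamma\ell,\gamma\ell^2,\dots\}$ for which $y_n=P_C(p_n-\zeta_nAp_n)$ satisfies
$$\zeta_n\|Ap_n-Ay_n\|\le\nu\|p_n-y_n\|.\tag{3.2}$$
Put $C_n=\{y\in\mathcal H:\langle p_n-\zeta_nAp_n-y_n,y-y_n\rangle\le0\}$ and $q_n=P_{C_n}(p_n-\zeta_nAy_n)$.

**Step 3.** Put $r_{n,i}=(I-S_i)\mathcal T_iq_n$. Let $i_n$ maximize and $j_n$ minimize $\|r_{n,i}\|$ over $i$.

**Step 4.** Put $u_n=q_n-\tau_{n,i_n}\mathcal T_{i_n}^*r_{n,i_n}$ and $v_n=q_n-\tau_{n,j_n}\mathcal T_{j_n}^*r_{n,j_n}$, where
$$\epsilon\le\tau_{n,i}\le R_{n,i}-\epsilon,\qquad R_{n,i}:=\frac{(1-\xi_i)\|r_{n,i}\|^2}{\|\mathcal T_i^*r_{n,i}\|^2},\qquad\text{if }r_{n,i}\ne0.\tag{3.3}$$
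If $r_{n,i}=0$, the value of $\tau_{n,i}$ is immaterial.

**Step 5.** Put $z_n=(1-\gamma_n)u_n+\gamma_nv_n$ and $x_{n+1}=\sigma_nf(x_n)+(I-\sigma_n\alpha F)z_n$.

**Remark 3.1.** In [6, (3.3)] the factor $1-\xi_i$ is printed as $1-\xi_{i_n}$ for both indices. This is a misprint: the estimate [6, (3.18)] needs $1-\xi_i$, and the printed rule can diverge (Example 4.1). The two rules agree when all $\xi_i$ are equal, which can always be arranged by replacing them with their maximum. In [6] the stepsizes $\tau_{n,i}$ are also required to be bounded. We do not require this.

We first check that the problem and the algorithm are well defined. Put $\mu=\zeta-\delta\in(0,1]$. Expanding the square shows that $I-\alpha F$ is $(1-\zeta)$-Lipschitzian. Hence
$$I-s\alpha F=(1-s)I+s(I-\alpha F)\ \text{ is $(1-s\zeta)$-Lipschitzian for } s\in[0,1].\tag{3.4}$$
By Sect. 2, $\Omega$ is closed and convex. The mapping $P_\Omega(f+I-\alpha F)$ is a $(1-\mu)$-contraction, and by (2.1) its fixed point $x^*$ is the unique solution of (3.1).

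The point $p_n$ is the fixed point of a $(1-\lambda_n)$-contraction. Every trial stepsize at most $\nu/L$ passes (3.2), so $\zeta_n\ge\min\{\gamma,\nu\ell/L\}>0$. By (2.2),
$$2\langle\mathcal T_i^*r_{n,i},q_n-x^*\rangle\ge(1-\xi_i)\|r_{n,i}\|^2,\tag{3.5}$$
so the denominator in (3.3) is nonzero. Admissible stepsizes exist, for instance, whenever $2\epsilon\le\min_i(1-\xi_i)/\|\mathcal T_i\|^2$.

Finally, $C\subset C_n$ by (2.1), and the definition of $C_n$ together with (3.2) gives
$$\zeta_n\langle Ay_n,y-y_n\rangle\ge\langle p_n-y_n,y-y_n\rangle-\nu\|p_n-y_n\|\|y-y_n\|\quad\forall y\in C_n.\tag{3.6}$$

The proof rests on two properties of the decrease
$$D_n:=\|w_n-x^*\|^2-\|z_n-x^*\|^2.$$

**Lemma 3.1.** With $c=\frac\epsilon2\min_i(1-\xi_i)>0$,
$$D_n\ge\|w_n-p_n\|^2+(1-\nu)\big(\|p_n-y_n\|^2+\|q_n-y_n\|^2\big)+c(1-\gamma_n)\max_i\|r_{n,i}\|^2\ge0.$$

*Proof.* Write
$$\Delta(x,y):=\|x-x^*\|^2-\|y-x^*\|^2=\|x-y\|^2+2\langle x-y,y-x^*\rangle.$$
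Then $D_n=\Delta(w_n,p_n)+\Delta(p_n,q_n)+\Delta(q_n,z_n)$, and we bound the three terms in turn.

Step 1 of the algorithm gives
$$\lambda_n(w_n-p_n)=(1-\lambda_n)(p_n-Gp_n).\tag{3.7}$$
So $\langle w_n-p_n,p_n-x^*\rangle\ge0$ by Lemma 2.1, and $\Delta(w_n,p_n)\ge\|w_n-p_n\|^2$.

Since $x^*\in C_n$ and $\langle Ay_n,y_n-x^*\rangle\ge0$ (Lemma 2.2), property (2.1) for $C_n$ yields
$$\langle p_n-q_n,q_n-x^*\rangle\ge\zeta_n\langle Ay_n,q_n-x^*\rangle\ge\zeta_n\langle Ay_n,q_n-y_n\rangle.$$
Using (3.6) with $y=q_n$, we get
$$\begin{aligned}\Delta(p_n,q_n)&\ge\|p_n-q_n\|^2+2\langle p_n-y_n,q_n-y_n\rangle-2\nu\|p_n-y_n\|\|q_n-y_n\|\\&\ge(1-\nu)\big(\|p_n-y_n\|^2+\|q_n-y_n\|^2\big).\end{aligned}$$

Let $i\in\{i_n,j_n\}$, and drop the subscripts from $r_{n,i}$, $\tau_{n,i}$ and $R_{n,i}$. If $r\ne0$, then $\tau$ and $R-\tau$ are both at least $\epsilon$, and one of them is at least $R/2$. So (3.5) gives
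$$\Delta(q_n,q_n-\tau\mathcal T_i^*r)\ge\tau(R-\tau)\|\mathcal T_i^*r\|^2\ge\tfrac{\epsilon R}2\|\mathcal T_i^*r\|^2\ge c\|r\|^2.$$
The resulting bound is trivial if $r=0$. By convexity of $\|\cdot\|^2$,
$$\Delta(q_n,z_n)\ge(1-\gamma_n)\Delta(q_n,u_n)+\gamma_n\Delta(q_n,v_n)\ge c(1-\gamma_n)\|r_{n,i_n}\|^2.\qquad∎$$

**Lemma 3.2.** If $x_n\rightharpoonup\bar x$ and $D_n\to0$ along the same subsequence, then $\bar x\in\Omega$.

*Proof.* All limits are taken along that subsequence. We have $\|w_n-x_n\|\le2\varepsilon_n\to0$. By Lemma 3.1 and (C7), the vectors $w_n-p_n$, $p_n-y_n$, $q_n-y_n$ and all $r_{n,i}$ tend to zero. Thus $p_n$, $y_n$ and $q_n$ converge weakly to $\bar x$, and $\bar x\in C$ because $y_n\in C$.

By (3.7) and (C7), $p_n-Gp_n\to0$, so $G\bar x=\bar x$ by Lemma 2.1. Since $\mathcal T_iq_n\rightharpoonup\mathcal T_i\bar x$ and $r_{n,i}\to0$, (C4) gives $\mathcal T_i\bar x\in\mathrm{Fix}(S_i)$ for every $i$.

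It remains to show $\bar x\in\mathrm{VI}(C,A)$, for which we may assume $A\bar x\ne0$. Then $\liminf\|Ay_n\|>0$ by (C3). Fix $y\in C$ and $t\in(0,1]$. From (3.6) and $\inf_n\zeta_n>0$ we have $\liminf\langle Ay_n,y-y_n\rangle\ge0$. Hence $\langle Ay_n,y+tAy_n-y_n\rangle>0$ for large $n$. For such $n$, pseudomonotonicity gives
$$0\le\langle A(y+tAy_n),\,y+tAy_n-y_n\rangle\le\langle Ay,y-y_n\rangle+Mt.$$
Here $M$ is independent of $n$ and $t$, because $A$ is Lipschitzian and $y_n$ and $Ay_n$ are bounded. Letting $n\to\infty$ and then $t\downarrow0$ gives $\langle Ay,y-\bar x\rangle\ge0$. Now apply Lemma 2.2. ∎

**Theorem 3.1.** Under (C1)–(C7), every sequence $\{x_n\}$ produced by Algorithm 3.1 converges in norm to the unique solution $x^*$ of (3.1).

*Proof.* Put $a_n=\|x_n-x^*\|$, $b=(f-\alpha F)x^*$ and $E_n=a_n^2-\frac12D_n$. We have
$$x_{n+1}-x^*-\sigma_nb=\sigma_n\big(f(x_n)-f(x^*)\big)+(I-\sigma_n\alpha F)z_n-(I-\sigma_n\alpha F)x^*,$$
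so (3.4) gives
$$\|x_{n+1}-x^*-\sigma_nb\|\le\sigma_n\delta a_n+(1-\sigma_n\zeta)\|z_n-x^*\|.\tag{3.8}$$

**Step 1: boundedness.** Since $D_n\ge0$, we have $\|z_n-x^*\|\le\|w_n-x^*\|\le a_n+2\varepsilon_n$. With $K=\|b\|+2\sup_n\varepsilon_n/\sigma_n$, (3.8) yields
$$a_{n+1}\le(1-\mu\sigma_n)a_n+\sigma_nK\le\max\{a_n,K/\mu\}.$$
So $\{x_n\}$ is bounded. As $\|w_n-x_n\|=o(\sigma_n)$, it follows that
$$\|z_n-x^*\|^2=a_n^2-D_n+o(\sigma_n).\tag{3.9}$$
In particular $a_n^2\le2E_n+o(1)$, so it suffices to prove $\limsup_nE_n\le0$.

**Step 2: a recursion for $E_n$.** Square (3.8), noting that the weights $\sigma_n\delta$ and $1-\sigma_n\zeta$ have sum at most $1$, and use (3.9). Once $\sigma_n\le\frac12$,
$$\begin{aligned}a_{n+1}^2-2\sigma_n\langle b,x_{n+1}-x^*\rangle&\le\sigma_n\delta a_n^2+(1-\sigma_n\zeta)\|z_n-x^*\|^2\\&=(1-\mu\sigma_n)a_n^2-(1-\sigma_n\zeta)D_n+o(\sigma_n)\\&\le(1-\mu\sigma_n)E_n+o(\sigma_n).\end{aligned}$$
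The last line uses $D_n\ge0$ and $1-\sigma_n\zeta\ge\frac12$. Therefore
$$E_{n+1}\le(1-\mu\sigma_n)E_n+\Big[2\sigma_n\langle b,x_{n+1}-x^*\rangle-\tfrac12D_{n+1}\Big]+o(\sigma_n).\tag{3.10}$$

**Step 3: conclusion.** Fix $\theta>0$. We claim that the bracket in (3.10) is at most $\theta\sigma_n$ for all large $n$. Otherwise there is a subsequence along which
$$0\le\tfrac12D_{n+1}<\sigma_n\big(2\langle b,x_{n+1}-x^*\rangle-\theta\big)$$
and, by boundedness, $x_{n+1}\rightharpoonup\bar x$ for some $\bar x$. The right-hand side tends to zero, so $\bar x\in\Omega$ by Lemma 3.2. The right-hand side is also positive, so $2\langle b,\bar x-x^*\rangle\ge\theta$. This contradicts (3.1) and proves the claim.

For all large $n$ we now have $E_{n+1}\le(1-\mu\sigma_n)E_n+2\theta\sigma_n$, that is,
$$E_{n+1}-\frac{2\theta}\mu\le(1-\mu\sigma_n)\Big(E_n-\frac{2\theta}\mu\Big).$$
The factors $1-\mu\sigma_n$ are positive, and their product tends to zero because $\sum_n\sigma_n=\infty$. Hence $\limsup_nE_n\le2\theta/\mu$. Since $\theta>0$ was arbitrary, the proof is complete. ∎

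**Remark 3.2.** The argument differs from earlier ones in three respects.

(i) It uses neither the sequence lemmas of [13, 14, 17] nor a general convergence theorem such as those of [2, 3]. Step 3 takes their place. Its last lines are the usual product argument behind the lemma of [17].

(ii) Weighing a decrease against $\sigma_n$ is the known device mentioned in Sect. 1. With $D_n$ in the bracket of (3.10), however, one obtains information about $x_n$ and must carry it through $u_n$, $v_n$ and $z_n$ to $x_{n+1}$. With $D_{n+1}$, none of $u_n-q_n$, $v_n-q_n$, $z_n-x_n$ and $x_{n+1}-x_n$ has to be estimated. Those estimates are where [6, (3.33)–(3.36)] uses $\liminf_n\gamma_n>0$ and the boundedness of $\tau_{n,i}$, which explains why both hypotheses disappear.

(iii) Lemma 3.2 uses the test point $y+tAy_n$ with $t$ fixed. This replaces the auxiliary null sequence, the second subsequence and the normalized vectors in [15] and [6, Lemma 3.5].

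**Remark 3.3.** For $N=1$ we have $z_n=u_n=v_n$, and Algorithm 3.1 reduces to [6, Algorithm 3.2]. So Theorem 3.1 also contains [6, Theorem 3.2], on the bilevel split pseudomonotone VIP with the GEPS constraint.

## 4. Viability of the Stepsize Rule

In both examples we take $C=\mathcal H$, $A=B_1=B_2=f=0$, $\Theta_1=\Theta_2=0$, $F=I$ and $\alpha=1$. The parameters are $\alpha_n=\beta_n=0$, $\lambda_n=\gamma_n=\frac12$, $\sigma_n=\frac1{n+2}$ and $\varepsilon_n=\sigma_n^2$. Then $G=I$, $q_n=x_n$ and $x_{n+1}=(1-\sigma_n)z_n$.

**Example 4.1.** The correction in Remark 3.1 is necessary. Let $N=2$, $\mathcal H=\mathcal H_1=\mathcal H_2=\mathbf R$, and
$$\mathcal T_1=20I,\quad S_1=\tfrac9{10}I,\quad\xi_1=-19,\qquad\mathcal T_2=I,\quad S_2=0,\quad\xi_2=-1.$$
All conditions of [6] hold, and $\Omega=\{0\}$. For $x_n\ne0$ we have $r_{n,1}=2x_n$ and $r_{n,2}=x_n$, so $i_n=1$ and $j_n=2$.

Take $\epsilon=\frac1{40}$. If the factor $1-\xi_{i_n}=20$ is used for both indices, then $\tau_{n,1}=\frac1{40}$ and $\tau_{n,2}=9$ are admissible. They give $u_n=0$, $v_n=-8x_n$ and $x_{n+1}=-4(1-\sigma_n)x_n$. Thus $|x_n|\to\infty$ whenever $x_1\ne0$. Rule (3.3) excludes this choice, since $R_{n,2}=2$.

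**Example 4.2.** Once unbounded stepsizes are allowed, a small decrease need not imply a small displacement. Let $N=1$ and $\mathcal H=\mathcal H_1=\ell^2$, with standard basis $\{e_k\}$. Put $\mathcal T_1e_k=e_k/k$, $S_1=0$, $\xi_1=-1$ and $\epsilon=1$. Then $\Omega=\{0\}$ and $R_{n,1}\ge2$.

Choose the largest admissible stepsize $R_{n,1}-1$, and let $U$ be the resulting mapping $x_n\mapsto z_n$. At $e_k$ the stepsize is $2k^2-1$, so $Ue_k=-(1-k^{-2})e_k$. Hence
$$\|e_k\|-\|Ue_k\|\to0,\qquad\|e_k-Ue_k\|\to2.$$
So $U$ is not strongly quasinonexpansive in the sense of [1–3]. Theorem 3.1 nevertheless applies and gives $x_n\to0$ from every starting point.

## 5. Conclusions

We have reproved the strong convergence theorem of [6], with its stepsize misprint corrected, under (C1)–(C7) and without a bound on the stepsizes $\tau_{n,i}$. The limiting argument uses three facts about the passage from $x_n$ to $z_n$: the inertial displacement is $o(\sigma_n)$, the decrease $D_n$ is nonnegative, and weak limits of subsequences along which $D_n\to0$ lie in $\Omega$. It applies unchanged to any other inner steps with these three properties.
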